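# The Linear Term in the Structural Entropy of Small-World Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saving obtained by storing a random graph $G_n$ without its labels is $H(G_n|S_n)$, the conditional entropy of the graph given its structure. We determine this quantity to within $o(n)$ for the small-world model in which an $n$-cycle is augmented by independent edges, with probabilities proportional to $(\text{distance})^{-a}$. For every $a\in(0,1)$, and every mean degree that is $\omega(\log n)$ and $o(n^{1-a})$, we prove that $H(G_n|S_n)/n$ converges to a constant $\eta(a)$ that does not depend on the degree. The constant is a limit of explicit expectations on random trees of finite depth, and it is positive for small $a$. In the same range, and for every $\epsilon>0$, we construct a randomized polynomial-time code which, given the labelled graph, describes its structure with expected length at most $H(S_n)+\epsilon n$ for large $n$.

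## 1 Introduction

This paper determines how many nats are needed to store an unlabelled small-world graph, up to an error that is negligible per vertex. It also shows that an encoder holding the labelled graph can approach this length in polynomial time.

We work with the model $G_n\sim{\rm SW}(a,b_n)$ of Kontoyiannis, Lim, Papakonstantinopoulou and Szpankowski [1]. The *sites* $0,\ldots,n-1$ lie on a circle, and adjacent sites are joined by *ring edges*. Sites at circular distance $d\ge2$ are joined independently with probability
$$p(d)=c_nd^{-a},\qquad c_n=b_n(1-a)(2/n)^{1-a}.$$
The mean degree is asymptotic to $2b_n$. Throughout, we make the assumptions of the main results of [1]:
$$a\in(0,1),\qquad b_n=o(n^{1-a}),\qquad b_n/\log n\to\infty. \tag{1}$$
The *structure* $S_n$ is the isomorphism class of $G_n$. The entropy $H(G_n)$ is a sum of binary entropies $h(p)$, one for each non-adjacent pair of sites. Since $H(S_n)=H(G_n)-H(G_n|S_n)$, the whole difficulty lies in the last term.

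**Labels and structure.** All labellings of an Erdős–Rényi structure are equally likely, so their entropy can be found by counting. For a small-world structure, the possible labellings come from its Hamiltonian cycles, and their probabilities are very unequal. Counting them gives the bound $H(G_n|S_n)\le n\log b_n+O(n)$ of [1]. That paper gives no matching lower bound, and it leaves open the design of efficient, near-optimal codes for these structures.

**Contributions.** Under (1), Theorem 4.1 shows that
$$H(S_n)=H(G_n)-\eta(a)\,n+o(n),$$
and gives $\eta(a)$ as the limit of an explicit sequence, with a rate of convergence. The constant is unbounded as $a\to0$ (Proposition 4.3), so coding the labelled graph can waste many nats per vertex. Theorem 4.2 gives a polynomial-time code that wastes at most $\epsilon$ nats per vertex. Its encoder receives $G_n$ with its labels, and its decoder returns an isomorphic graph.

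The proofs reveal the short edges in a sweep around the circle, predicting each from those already seen. Locally, these edges form a tree. No prediction does better than the *wired* one, which is told the hidden positions at the boundary of this tree. The key step, Theorem 3.2, shows that a decoder told only a small fraction of the positions can simulate the wired information exactly. No decay of correlations is needed.

**Prior work.** Structural entropy was determined for Erdős–Rényi graphs by Choi and Szpankowski [2], whose partition-refinement code is adapted in our Step 1. Preferential attachment graphs are treated in [3], and random geometric graphs in [4, 5]. Recovery of a hidden ring in related models is studied in [6, 7, 8].

For sparse block models, exact entropy formulas have been obtained from a convexity condition [9], and by showing that the boundary of the tree is irrelevant [10, 11]. We use the same kind of two-sided comparison with trees as [10, 11].

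That a small seed can make local decoding optimal along a one-dimensional system is the phenomenon of threshold saturation [12]. It is commonly proved with a potential function [13], and it is used as a proof technique in [14]. Our argument is instead a version, for channels, of the sliding method of Berestycki and Nirenberg [15]. Two features of the small-world model need particular care: the spatial coordinate is itself hidden, and ring edges transmit it without noise. We also use dithered quantization, as in [16].

**Paper organization.** Section 2 extracts a sparse core from the graph. Section 3 describes its local limit and proves the sliding theorem. The main results are in Section 4, and the more technical proofs are in the Appendix.

## 2 Preliminaries: Small-World Graphs and Entropy

### 2.1 Names, cells, and hints

Logarithms are natural, code lengths are in nats, and $\phi(t)=t\log t$. Let $\pi$ be a uniformly random bijection from the *names* $1,\ldots,n$ to the sites, and let $\Gamma$ be the resulting copy of $G_n$ on the names. Given $S_n$, the graphs $\Gamma$ and $G_n$ are independent, so
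$$H(G_n|S_n)=H(G_n|\Gamma)\le H(\pi|\Gamma). \tag{2}$$

The natural length scale is $w=c_n^{-1/(1-a)}\asymp nb_n^{-1/(1-a)}$. The mean number of neighbours of a site within distance $w$ is of order one. By (1), $w\to\infty$ and $w=o(n)$.

Our approximations depend on one large integer $r$. With $A=\lceil3/a\rceil$, put
$$k=r^{\lceil 2A/(1-a)\rceil},\quad B=kr,\quad D=kr^A,\quad \rho=r^{-A},$$
$$\ell=r^{A+1},\quad M=Dr^A,\quad R=2M\ell+2.$$
Define $\kappa(i)=k^{a-1}(|i|+2)^{-a}$ for $|i|\le D$, and $\kappa(i)=0$ otherwise. Then
$$k^{a-1}\le r^{-2A},\qquad \mu:=\sum_i\kappa(i)=O(r^{A-3}). \tag{3}$$

We keep $r$ fixed as $n\to\infty$, and all estimates are for large $n$. Constants in $O(\cdot)$ depend only on $a$, whereas $O_r(\cdot)$ and $o(\cdot)$ may also depend on $r$. The letter $\delta$ stands for any quantity that is $O(r^{-1}\log r)$.

Choose a multiple $N$ of $rB$ with $N\sim kn/w$, and let $m=n/N$. Uniformly in $d$,
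$$p(d)=(1+o(1))\,\kappa^*(d/m)/m,\qquad\text{where }\kappa^*(z)=k^{a-1}z^{-a}. \tag{4}$$

For $0\le i<N$, *cell* $i$ consists of the sites in $[\lfloor im\rfloor+\xi_i,\lfloor(i+1)m\rfloor+\xi_{i+1})$. Here $\xi_0=\xi_N=0$, and the other $\xi_i$ are independent and uniform on $\{0,\ldots,\lfloor\sqrt m\rfloor\}$. Thus the cell sizes are $m_i\sim m$, and the vector of sizes is uniform on its support. The boundaries are random so that the cell of a vertex cannot be deduced by counting the others.

Let $x_v$ be the cell of $\pi(v)$. The *hint* of $v$ is $y_v=x_v+U_v$, where the $U_v$ are independent and uniform on $\{0,\ldots,B-1\}$. Hints add little to what the graph already reveals, as we prove in the Appendix.

**Lemma 2.1.** $I(x;y|\Gamma)=O(nr^{-(1-a)/4})$.

We also use the following elementary bound.

**Lemma 2.2.** *Let $X$ be a random multiset in a set $Q$ that is determined by $Y$. If $E|X|\le\nu$ and $E|Q|\le q$, then $H(X|Y)\le\nu+\nu\log(1+q/\nu)$.*

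*Proof.* Code the multiplicities as independent geometric variables with mean $\nu/q$. This takes $|Q|\log(1+\nu/q)+|X|\log(1+q/\nu)$ nats. ∎

### 2.2 The core

We define a multigraph on the names, with two types of *links*.

- The *ring links* of a cell are the ring edges inside it, together with one closing link between its first and last sites. Given $x$, they form an independent uniform Hamiltonian cycle in each cell.
- Independently, each pair $uv$ carries a Poisson number of *chords*, with mean $\kappa(x_u-x_v)/m$.

By (4), this mean is at most the edge probability of the pair. We may therefore couple the chords with $\Gamma$ so that every chord lies on an edge. Call a link *spurious* if it is a closing link, a chord on a ring edge, or one of several parallel chords. The expected number of spurious links is $O_r(N)$.

Each link $uv$ has two independent *clocks* $V,V'$. A clock is infinite with probability $\sqrt\rho$, and otherwise uniform on $[0,1]$. The link *arrives* at time $\min\{y_u+V,\,y_v+V'\}$, which is finite with probability $1-\rho$. The *core* $K$ is the multigraph of links that arrive, with types and clocks forgotten. Write
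$$g_s(y)=\Pr(y+V>s),\qquad \bar g_s(x)=\frac1B\sum_{j=0}^{B-1}g_s(x+j),\qquad \tau_s(y,y')=1-g_s(y)g_s(y').$$
The derivative $\dot\tau_s$ in $s$ is the density of the arrival time.

Finally, cut the circle at the sites $\lfloor jrBm\rfloor$ into fixed *blocks*. A pair of vertices is *near* if their blocks are at most $r^{A-2}+3$ apart in the cyclic order, and *far* otherwise. Every link satisfies $|y_u-y_v|<D+B$, and every pair satisfying this is near. Let $e_n$ be the expected number of near edges outside the ring. The next lemma is proved in the Appendix.

**Lemma 2.3.** *We have $e_n=O(r^{A-3}n)$, and the expected number of near edges missing from $K$ is $O(n/r)$. Moreover,*
$$\sum_{\rm near}h(p)=e_n(1+\log m)-\frac n2\sum_i\phi(\kappa(i))+\delta n.$$

## 3 A tree model

### 3.1 The wired view

Consider the following random tree. The root has a prescribed hint $y$, and its cell is uniform on $\{y-B+1,\ldots,y\}$. The descendants are generated by these rules.

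- A vertex has two *slots*, or one if it is joined to its parent by a ring link. Each slot independently produces a ring child in the same cell, with probability $1-\rho$.
- For each $i$, a vertex in cell $x$ has a Poisson number of chord children in cell $x+i$, with mean $(1-\rho)\kappa(i)$.
- Children receive hints as above. Each link receives two clocks, conditioned not to be both infinite.

Exploring the core to a fixed radius meets a tight number of the roughly $m$ vertices in each cell. Hence the core neighbourhoods of two vertices with prescribed hints converge in total variation to two independent such trees. The convergence is uniform once we exclude a bounded number of hints near $0$ and $N$.

The *state* of a non-root vertex consists of its cell and the type of its parent link. A vertex is *visible* at time $s$ if all links between it and the root have arrived by then. The *wired view* $W_s$ consists of the unordered visible tree down to depth $R$, its hints and clocks, and the states of its vertices at depth $R$. No other cells or types are shown.

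Take two independent trees, with roots $u,v$ and views $W_s,W'_s$. Let $f_u$ be $2$ minus the number of arrived ring links at $u$, and similarly for $f_v$. Define the bounded random variable
$$\psi=\kappa(x_u-x_v)+\mathbb I\{x_u=x_v\}\,\frac{f_uf_v}{2g_s(y_u)g_s(y_v)\bar g_s(x_u)^2}. \tag{5}$$
We will see that $\dot\tau_s\psi/m$ is asymptotically the rate at which a link arrives between $u$ and $v$.

**Definition 3.1.** Let $E_{0,z}$ denote expectation when the root hints are $0$ and $z$. Set
$$\Psi_r=\frac12\sum_{|z|<D+B}\int\dot\tau_s(0,z)\,E_{0,z}\,\phi\big(E[\psi|W_s,W'_s]\big)\,ds,$$
$$\eta_r(a)=\Psi_r+\log B-2-\frac12\sum_i\phi(\kappa(i)).$$

These numbers depend only on $a$ and $r$.

### 3.2 Sliding

We now specify which states the decoder will be told. A *seed* is an interval of cells $\{jM,\ldots,jM+D-1\}$. Independently for each chord and each direction, declare a chord from cell $x$ to cell $x+i$ to be *bad* with probability $(1-\kappa(i+1)/\kappa(i))_+$.

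The *run* of a directed core link $v'\to v$ is the set of vertices reachable from $v$ along core ring links, without using the link $v'v$. It includes $v$. The directed link is *flagged* if at least one of the following holds:

(a) $x_v$ lies in a seed;

(b) the run contains a vertex $\ell$ steps from $v$;

(c) some vertex of the run has $y-x=B-1$;

(d) a bad core chord other than $v\to v'$ starts in the run.

Flags depend on the final core, and not on time. A run has mean size at most $2/\rho$, and $\sum_i(\kappa(i)-\kappa(i+1))_+=\kappa(0)$. By (3), the limiting fraction of flagged links is therefore at most
$$\frac DM+2(1-\rho)^\ell+\frac2\rho\Big(\frac1B+\kappa(0)\Big)=O(r^{-A}). \tag{6}$$

The *flagged view* $Z_s$ consists of the visible tree down to depth $R$, its hints and clocks, the flags of its links directed away from the root, and the state of the head of each flagged link.

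**Theorem 3.2 (Sliding).** *Let the root $u$ have hint $y$, and let $s\le y+D+B$. There is a randomized map $\Phi$ such that $(x_u,f_u,\Phi(Z_s))$ has the same distribution as $(x_u,f_u,W_s)$.*

*Proof.* Condition on the cell of the root and on its visible children, with their hints, clocks and states. The branches below these children are then independent. It suffices to convert the flagged view of a branch into its wired view, by a map that does not depend on the state of its top vertex. We include the flag of the incoming link in the flagged view of a branch.

*Reduction to a half-line.* Let the top vertex have hint $y'$, so that $s\le y'+2(D+B)$. Take the last seed lying entirely to the left of cell $y'-B+1$. Translate cells, hints and time so that this seed is $\{-D+1,\ldots,0\}$. Then the top vertex has a positive cell, $y'<M+B$, and
$$t_0:=s-2M<-D.$$

We may assume that every link whose head has cell at most $0$ is flagged. Indeed, a link changes the cell by at most $D$. So the first such head on any path lies in the seed, and its state is shown. The view below it can then be resampled under the new rule. The flags above it are unaffected, because each run stays within one cell.

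*Induction.* We prove the following for $j=0,\ldots,2M$.

> For a branch with any top hint, there is a randomized map, not depending on the top state, that turns its flagged view at time $s$ and depth $1+j\ell$ into a sample of its wired view at time $t_0+j$ and the same depth.

The case $j=2M$ gives the theorem.

For $j=0$, a link that has arrived by time $t_0$ has an endpoint with hint at most $t_0$. Both its endpoints thus have cells at most $0$. All the states required by the wired view are shown.

Assume the statement for some $j<2M$, and put $t=t_0+j$. Let $v$ be the top vertex, $\sigma$ its state, and $T$ the first $\ell$ generations of the branch, visible or not. The flag of the incoming link is determined by $\sigma$, $T$ and the bad marks in $T$, because when (b) fails the run lies at depths less than $\ell$.

If the incoming link is not flagged, proceed as follows.

1. Apply the inductive maps independently to the branches of all visible vertices at depth $\ell$.
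2. Add one to every hint except that of $v$, and to every cell shown in these samples.
3. Erase the flags and the states shown because of them.
4. Keep only the vertices joined to $v$ by links which, with the new hints, arrive by time $t+1$.

These operations do not use $\sigma$. Raising hints can only delay a link, and $t+1\le s$. So every link of $T$ needed in operation 4 was visible.

Let $T^\#$ be obtained from $T$ by adding one to every hint except that of $v$, and to the cell of every vertex outside the run. All vertices at depth $\ell$ are outside the run. The law of a wired view is invariant under a common shift of cells, hints and time. Hence, given $T$, our output is distributed as the wired view at time $t+1$ of a branch that begins with $T^\#$.

We claim that, with bad marks forgotten,
$$\Pr(\text{no flag},\ T^\#\in\cdot\mid\sigma)\le\Pr(T\in\cdot\mid\sigma). \tag{7}$$
The law of $T$ is a product of factors for slots, clocks, offsets $y-x$, and chord displacements. The injective map $T\mapsto T^\#$ affects only two kinds of factor.

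- Offsets on the run, other than at $v$, increase by one. Since (c) fails, they stay in the range where each value has probability $1/B$.
- Displacements of chords starting in the run increase from $i$ to $i+1$. Since (d) fails, each such chord has weight $(1-\rho)\min\{\kappa(i),\kappa(i+1)\}\le(1-\rho)\kappa(i+1)$. The Poisson normalizing factors are unchanged.

This proves (7).

Let $P_\sigma$ be the desired law of the wired view, and let $Q_\sigma$ be the sub-probability law of our output on the event of no flag. By (7), $P_\sigma-Q_\sigma$ is a nonnegative measure. Its mass is the probability of a flag. If the incoming link is flagged, then $\sigma$ is shown, and we sample from this measure, normalized. The overall output has law $P_\sigma$ for every $\sigma$. ∎

Apply the theorem to both trees and use Jensen's inequality. Whenever $|y_u-y_v|<D+B$ and $\dot\tau_s(y_u,y_v)>0$, we obtain
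$$E\,\phi\big(E[\psi|Z_s,Z'_s]\big)\ \ge\ E\,\phi\big(E[\psi|W_s,W'_s]\big). \tag{8}$$

## 4 Entropy and compression of small-world structures

### 4.1 Structural entropy

**Theorem 4.1 (SW structural entropy).** *For every $a\in(0,1)$, the limit $\eta(a)=\lim_{r\to\infty}\eta_r(a)$ exists in $[0,\infty)$, and $|\eta(a)-\eta_r(a)|=O(r^{-(1-a)/4})$. If $G_n\sim{\rm SW}(a,b_n)$ satisfies (1), then*
$$H(G_n|S_n)=\eta(a)n+o(n),\qquad H(S_n)=H(G_n)-\eta(a)n+o(n).$$

A *structural code* has a possibly randomized encoder, which maps the labelled graph $G_n$ into a prefix-free set of strings. Its deterministic decoder always returns a graph isomorphic to $G_n$. The codeword determines $S_n$, so its expected length is at least $H(S_n)$. Both sides know $n$, and know $a$ and $c_n$ to polynomial precision.

**Theorem 4.2 (SW compression).** *Under (1), for every $\epsilon>0$ there is a structural code with polynomial-time encoder and decoder whose expected length is at most $H(S_n)+\epsilon n$ for all large $n$.*

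The linear term can be large, as we show in the Appendix.

**Proposition 4.3.** *There is an absolute constant $C$ such that $\eta(a)\ge2\log(1/a)-C$ for $0<a\le1/4$.*

Both theorems follow from two matching bounds, valid under (1) for each large $r$ and all large $n$.

**Proposition 4.4.** $H(G_n|S_n)\le n\big[\eta_r(a)+O(r^{-(1-a)/4})\big]$.

**Proposition 4.5.** *There is a polynomial-time structural code with expected length at most $H(G_n)-n\eta_r(a)+\delta n$.*

*Proof of Theorems 4.1 and 4.2.* Proposition 4.5 implies that $H(G_n|S_n)\ge n\eta_r(a)-\delta n$. With Proposition 4.4, this puts the upper and lower limits of $H(G_n|S_n)/n$ within $O(r^{-(1-a)/4})$ of $\eta_r(a)$. Letting $r\to\infty$ proves Theorem 4.1. The code exceeds $H(S_n)$ by $O(nr^{-(1-a)/4})$, which proves Theorem 4.2. ∎

For Proposition 4.4 we need the following lemma, proved in the Appendix.

**Lemma 4.6.** $H(K|y)\ge(1+\log m)E|K|-n\Psi_r-o(n)$.

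*Proof of Proposition 4.4.* By (2) and the chain rule,
$$H(G_n|S_n)\le I(x;y|\Gamma)+H(\pi|x,\Gamma)+H(K|\Gamma,y)+H(x|K,y).$$
The first term is bounded by Lemma 2.1.

For the second, all ring edges join equal or cyclically adjacent cells. By (4), the expected number of other such edges is $O(k^{a-1}n)$. Listing them identifies the ring, and hence determines $\pi$ up to $2n$ choices. Lemma 2.2 bounds this term by $\delta n$.

For the third, list the edges with $|y_u-y_v|<D+B$ that are missing from $K$. By Lemmas 2.2 and 2.3, this costs $\delta n$. The remaining differences come from spurious links. On average there are $O_r(N)$ of these among $O_r(nm)$ pairs, so they cost $O_r(N\log m)=o(n)$.

For the fourth, let $K^{\rm r}$ and $K^{\rm c}$ be the ring links and the chords of the core. Then
$$H(x|K,y)\le n\log B+H(K^{\rm r}|x)+H(K^{\rm c}|x)-H(K|y). \tag{9}$$

In cell $i$, the set $K^{\rm r}$ is a uniform Hamiltonian cycle with $J\sim{\rm Bin}(m_i,\rho)$ links removed. If $J\ge1$, it has at least $(J-1)!/2$ equally likely completions. Its entropy is thus at most $\log m_i!+m_ih(\rho)-E\log J!+O(\log m)$. By Stirling's formula and Jensen's inequality,
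$$H(K^{\rm r}|x)\le(1-\rho)n(\log m-1)+\delta n.$$

A Poisson variable with mean $\nu$ has entropy at most $\nu-\phi(\nu)+\nu^2$. Using (3), we get
$$H(K^{\rm c}|x)\le(1+\log m)E|K^{\rm c}|-\frac n2\sum_i\phi(\kappa(i))+\delta n.$$

Substitute these bounds and Lemma 4.6 into (9). Since $E|K|=(1-\rho)n+E|K^{\rm c}|$, the terms in $\log m$ cancel exactly, leaving $n\eta_r(a)+\delta n$. ∎

### 4.2 The code

*Proof of Proposition 4.5.* All choices are sent by arithmetic coding. We first allow shared randomness, and remove it at the end.

*Step 1: far edges.* Process the blocks in order, naming their vertices as we go. The *row* of a vertex lists its adjacencies to the already named vertices in far blocks. For a far pair, let $q$ be the value of $p$ at the distance between the midpoints of its two blocks.

For each block, send the multiset of its rows, one column at a time. For each class of rows that agree so far, send the number of ones in the current column, using the binomial law with parameter $q$. Then name the vertices in the lexicographic order of their rows, breaking ties arbitrarily.

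The binomial coefficients telescope. If $n_j$ are the block sizes, and $t_v$ is the number of vertices in the block of $v$ with the same row as $v$, the expected cost is at most
$$\sum_{\rm far}\Big[h(p)+\frac{(p-q)^2}{q(1-q)}\Big]-\sum_j\log n_j!+\sum_vE\log t_v.$$
We check in the Appendix that
$$\sum_{\rm far}\frac{(p-q)^2}{q(1-q)}=O(n/r),\qquad\sum_vE\log t_v=o(n). \tag{10}$$
So this step costs at most $\sum_{\rm far}h(p)-n[\log(rBm)-1]+\delta n$.

The later steps use names only to index independent random variables. Their expected costs are therefore the same as with uniformly random names.

*Step 2: hints.* The encoder draws the cell boundaries. Each name has a shared uniform residue modulo $B$. Let $y_v$ be the integer in $[x_v,x_v+B)$ with this residue. These hints have the required law. Given the block and the residue, $y_v$ has at most $r+1$ possible values, so the hints cost $n\log(r+1)$.

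*Step 3: the core.* The encoder samples the non-spurious links from their conditional law given the graph and the cells, and draws the bad marks. Every pair of names has two shared clocks, which are used by the link on that pair, if there is one. The resulting core $K'$ is a subgraph of the input, with the same local limit as $K$.

Visit the pairs with $|y_u-y_v|<D+B$ and finite arrival time, in order of that time. For each, send whether it is a link. If it is, also send its two flags, and the state of the head of each flagged direction. Code each flag with probability $r^{-A}$, and each state with $\log(2B)$ nats. By (3) and (6), flags and states cost $\delta n$ in total.

When $uv$ is visited at time $s$, the decoder knows the flagged views from $u$ and $v$. It assigns probability $\tilde\psi/m$ to a link. Here $\tilde\psi$ is a function of $s$ and the two views that takes finitely many positive values. We set $\tilde\psi=1$ if the views are not disjoint trees.

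For an arbitrary pair, the views converge to two independent trees. The pair is a link with probability $(E\psi+o(1))/m$, and given this, the limiting law is biased by $\psi$. For chords this is immediate. For ring links, two vertices of a cell are adjacent with probability asymptotic to $2/m$, and each then has one remaining slot. A slot at $u$ has no visible child with probability $g_s(y_u)\bar g_s(x_u)$. Removing one slot therefore biases the law of the view by $f_u/[2g_s(y_u)\bar g_s(x_u)]$. Doing this at both ends gives the second term of (5).

The expected cost of the link indicators is thus
$$E|K'|\log m+\frac n{2M}\sum_{y=0}^{M-1}\sum_{|z|<D+B}\int\dot\tau_s(y,y+z)\,E_{y,y+z}\big[\tilde\psi-\psi\log\tilde\psi\big]\,ds+o(n).$$
For the ideal choice $\tilde\psi=E[\psi|Z_s,Z_s']$, the inner expectation is $E\psi-E\phi(\tilde\psi)$. Its first term contributes $E|K'|+o(n)$. By (8), its second contributes at most $-n\Psi_r$.

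This ideal choice does not depend on the clock values in the views, which are conditionally independent of the hidden variables. Up to translation by $M$, the rest of a pair of views takes countably many values. By martingale convergence, we can condition instead on a finite partition of the views and of time, and add a small positive constant, at an extra cost of at most $n/r$. This makes $\tilde\psi$ a finite table depending only on $a$ and $r$. Step 3 then costs at most
$$(1+\log m)E|K'|-n\Psi_r+\delta n.$$

*Step 4: remaining edges.* Send the near edges outside $K'$, giving each near pair probability $1/(mDr)$. Their expected number is $n+e_n-E|K'|$, which is $O(n/r)$ by Lemma 2.3. There are $O(nmD)$ near pairs, so the cost is $(n+e_n-E|K'|)\log m+\delta n$.

The decoder now has a copy of $G_n$. The total expected length is at most
$$\sum_{\rm far}h(p)+e_n(1+\log m)+n\,[2-\log B-\Psi_r]+\delta n.$$
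By Lemma 2.3, this equals $H(G_n)-n\eta_r(a)+\delta n$.

*Removing the shared randomness.* Fix the graph and the encoder's private choices. The cost of Steps 1 and 2 does not depend on the shared variables. In Steps 3 and 4, every near edge costs $\log m$ plus a term that is $O_r(1)$, and every near pair costs a further $O_r(1/m)$.

Each such term depends only on the variables attached to the pair, and to the vertices and links within link distance $R+\ell+1$ of it. For all but an expected $o(1)$ fraction of the terms of each kind, there are fewer than $\log n$ such variables. Hence the expected length changes by $o(n)$ if we round the variables to $O(\log n)$ bits and make them only $\lceil\log n\rceil$-wise independent. A random polynomial over a finite field generates such a family from $O(\log^2n)$ bits, which the encoder sends first.

Every step takes polynomial time. ∎

## 5 Conclusions

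Throughout the range (1), the labels of a small-world graph carry $\eta(a)+o(1)$ nats per vertex beyond its structure, whatever the mean degree. A polynomial-time encoder holding the labelled graph can save all but an arbitrarily small part of this amount.

The results have two limitations. We have no closed form for $\eta(a)$, and the trees and tables involved are too large for practical computation. Also, the encoder uses the labels to compute the blocks, hints and flags. We do not know whether redundancy $\epsilon n$ is achievable in polynomial time, for every $a$, from an arbitrarily relabelled input.

## Appendix: Proofs

**Proof of Lemma 2.1.** Cut the circle into fixed *windows* of between $w$ and $2w$ sites. Suppose the windows of the names $1,\ldots,j$ are known. Call these names *anchors*, and put $\sigma=j/n$. We claim that each $\pi(v)$ can be estimated from $\Gamma$ with mean circular error $O(w\sigma^{-1/(1-a)})$. This is clear for anchors, so let $v>j$ and condition on $\pi(v)$.

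For each scale $d=2^iw\le n/10$ with $i\ge1$, group the windows into arcs of between $d$ and $4d$ sites. The *count* of an arc is the number of its anchors adjacent to $v$. Write $\theta_d=\sigma(d/w)^{1-a}$ and $L=128^{1/a}$.

The arc containing $\pi(v)$ has mean count at least $\theta_d/8$. An arc at distance at least $Ld$ has mean count at most $8L^{-a}\theta_d=\theta_d/16$. Chernoff bounds remain valid for sampling without replacement [18]. So the second count reaches the first with probability at most $2e^{-c\theta_d}$, for a constant $c>0$.

Start from any guess and descend through the scales. At scale $d$, move the guess into an arc with the largest count among those within distance $2(L+4)d$ of it. If the error was at most $2(L+4)d$, it becomes at most $(L+4)d$, unless one of $O(1)$ fixed comparisons of the above kind fails. The required bound holds trivially at the top scale.

Each move has length $O(d)$. The final error is therefore $O(w+d^*)$, where $d^*$ is the largest scale with a failure, or zero if there is none. Its mean is $O(w+\sum_dde^{-c\theta_d})$, which proves the claim.

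It follows that, given $\Gamma$ and the earlier windows, the window of name $j+1$ has entropy $O(\log(2n/j))$. Now take $\sigma\sim r^{-(1-a)/2}$. Given $\Gamma$, the windows of the first $\sigma n$ names have entropy $O(n\sigma\log r)$. They yield estimates $\hat x_v$ of all cells with mean circular error $O(B/\sqrt r)$.

Code $y_v-\hat x_v$ modulo $N$ with weights $\exp\{-{\rm dist}(\cdot,\{0,\ldots,B-1\})/\lambda\}$, where $\lambda=Br^{-1/4}$. The mean cost is at most
$$\log(B+2\lambda)+O\big(B/(\lambda\sqrt r)\big)=\log B+O(r^{-1/4}).$$
Reduction modulo $N$ loses at most one bit for each of $o(n)$ vertices. Since $I(x;y|\Gamma)=H(y|\Gamma)-n\log B$, the lemma follows. ∎

**Proof of Lemma 2.3.** All pairs at distance at most $Dm$ are near, and no pair beyond $(D+5rB)m$ is near. Also $rB\,\kappa^*(D)=r^{2-aA}\le1/r$. By (4), (3) and monotonicity,
$$e_n/n=\int_0^D\kappa^*(z)\,dz+O(1/r)=\mu/2+O(1/r).$$
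The core covers $(1-\rho)(1+\mu/2)n+o(n)$ edges on average, and $\rho(1+\mu)=O(r^{-3})$. This proves the first two assertions.

For the last, write $h(p)=p(1+\log m)-\phi(mp)/m+O(p^2)$. The error terms sum to $O(c_ne_n)=o(n)$. As above,
$$\frac1n\sum_{\rm near}\frac{\phi(mp)}m=\int_0^D\phi(\kappa^*(z))\,dz+\delta=\frac12\sum_i\phi(\kappa(i))+\delta.$$
The second equality holds because $\phi(\kappa^*)$ is monotone on $[1,\infty)$, and $\int_0^3|\phi(\kappa^*)|=O(k^{a-1}\log k)$. ∎

**Proof of Lemma 4.6.** Regard the arrivals, with types hidden, as a counting process indexed by pairs. Write its conditional intensity, given $y$ and the past, as
$$\lambda_{uv}(s)=\dot\tau_s(y_u,y_v)\,\hat\psi_n/m.$$
The likelihood of a realization is $\exp\{-\sum_{u<v}\int\lambda_{uv}\}\prod\lambda$, with the product taken over arrivals [17, §7.3]. Given $K$ and $y$, the arrival times are independent with densities $\dot\tau/(1-\rho)$. So the same likelihood is at least $\Pr(K|y)\prod\dot\tau$. Taking logarithms and expectations gives
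$$H(K|y)\ge(1+\log m)E|K|-\frac1m\sum_{u<v}\int E\big[\dot\tau_s(y_u,y_v)\,\phi(\hat\psi_n)\big]\,ds. \tag{11}$$

Fix $s$, and a pair $u,v$ with prescribed hints. If $|y_u-y_v|\ge D+B$ then $\hat\psi_n=0$, so assume otherwise. We omit the subscript $s$ from $g,\bar g,\tau$.

*The hidden intensity.* Let $\omega$ consist of all cells and all links that have arrived by time $s$, with their types. For every vertex $t$, let $f_t$ be $2$ minus its number of arrived ring links. Suppose that in cell $i$ these links form $j_i\ge1$ paths, counting single vertices, so that $j_i=\frac12\sum_{t:x_t=i}f_t$. The proportion of Hamiltonian cycles of the cell that contain these paths is
$$\frac{(j_i-1)!\,2^{j_i}}{(m_i-1)!\,\prod_{t:x_t=i}f_t!}. \tag{12}$$

For each completion, the probability that none of its other links has arrived is $\prod_tg(y_t)^{f_t}$. This does not depend on the completion, so the completion is conditionally uniform. By (12), vertices $u,v$ on different paths in cell $i$ are then adjacent with probability $f_uf_v/[2(j_i-1)]$.

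A link that has not yet arrived does so at rate $\dot\tau/[g(y_u)g(y_v)]$, and $j_i/m-\bar g(i)^2\to0$ in probability. Chords arrive at rate $\dot\tau\kappa(x_u-x_v)/m$. Hence the intensity given $\omega$ is $\dot\tau\psi_n/m$, where $\psi_n-\psi\to0$ in probability.

We always have $\psi_n=O_r(m)$. Also, $j_i$ is at least the number of ring links of the cell that never arrive. So $\psi_n=O_r(1)$ outside an event whose probability is exponentially small in $m$. Thus $\psi_n$ and all its conditional expectations are bounded in $L^2$.

Finally, $\hat\psi_n$ is the conditional expectation of $\psi_n$ given the hints and the arrived graph. Past arrival times add nothing, since they have the same law for both types of link.

*The posterior near $u$ and $v$.* Call a vertex *inner* if its distance from $\{u,v\}$ in the arrived graph is less than $R$. Reveal the cells of all other vertices, and the types of all links that do not join two inner vertices. By Jensen's inequality, this extra conditioning can only increase $E\phi(\hat\psi_n)$.

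The vector of cell sizes is uniform on its support, so $\Pr(x)\propto\prod_im_i!$ there. Combining this with (12), the conditional probability of a feasible $\omega$ is proportional to
$$\prod_im_i(j_i-1)!\,2^{j_i}\ \prod_t\frac{g(y_t)^{f_t}}{f_t!}\ \prod_{\text{chords }tt'}\frac{\kappa(x_t-x_{t'})}m\ \exp\Big\{-\frac1m\sum_{t<t'}\tau(y_t,y_{t'})\kappa(x_t-x_{t'})\Big\}. \tag{13}$$
Here we assume there are no parallel links at inner vertices. The first product need only include the cells that inner vertices could occupy.

Suppose the two hints are not within $O_r(1)$ of $0$ or $N$. With probability tending to one, the following hold.

- The two neighbourhoods are disjoint trees, of tight size.
- No outside path of arrived ring links joins two of their vertices. This follows from local convergence, since such paths have geometric tails.
- The nearby $\xi_i$ are at least $m^{1/4}$ from the ends of their range.

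On this event, the feasible assignments of inner cells and types are exactly those allowed in the two trees.

Changing one such assignment to another changes $m_i$ and $j_i$ by tight amounts. Each added unit of $j_i$ multiplies (13) by $(1+o(1))\,2m\bar g(i)^2$, and each added ring link lowers $\sum_ij_i$ by one. By the law of large numbers, an inner vertex $t$ contributes $-d(x_t,y_t)+o(1)$ to the exponent, where
$$d(x,y)=\sum_i\kappa(i)\,[1-g(y)\bar g(x+i)].$$
Up to a common factor, and a factor tending to one in probability, (13) is therefore
$$\prod_{t\text{ inner}}\frac{[g(y_t)\bar g(x_t)]^{f_t}}{f_t!}\,e^{-d(x_t,y_t)}\prod_{\text{ring links}}\frac12\prod_{\text{chords }tt'}\kappa(x_t-x_{t'}), \tag{14}$$
where the last two products run over links that meet inner vertices.

This is also the posterior weight in the trees, given the wired views. There, a slot has no visible child with probability $g\bar g$, and the visible chord children are Poisson with total mean $d$. A vertex with $o\in\{1,2\}$ slots can assign its visible ring children to them in $o!/f_t!$ ways. This accounts for the factorials, and for the factor $1/2$ per ring link. The remaining factors, such as $\tau/B$ for each link, are determined by the views.

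Local convergence and the $L^2$ bound now give
$$\limsup_{n\to\infty}E\,\phi(\hat\psi_n)\le E\,\phi\big(E[\psi|W_s,W'_s]\big),$$
uniformly under common translations of the hints and the time. Each ordered pair of hints occurs $(1+o(1))m^2$ times on average, and $Nm=n$. Hints near the ends contribute $o(n)$ to (11). The lemma follows by dominated convergence. ∎

**Proof of (10).** A far pair at distance $zm$ has $z\ge D$ and $|p-q|=O(p\,rB/z)$. The first sum is therefore
$$O\Big(n\int_D^\infty\kappa^*(z)(rB/z)^2\,dz\Big)=O(n/r).$$

For the second sum, identify $v$ with its site, and let $\theta_v$ be the mean number of ones in its row. The row is zero with probability at most $e^{-\theta_v}$. Far pairs have $p\le1/m$. By a union bound over a common one, another given row is equal to it and nonzero with probability $O(\theta_ve^{-\theta_v/2}/m)$. A block has $O_r(m)$ vertices, so
$$E\log t_v\le e^{-\theta_v}\log n+O_r(\theta_ve^{-\theta_v/2}).$$
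This is uniformly $o(1)$ when $\theta_v\ge2\log\log n$.

Summing $p$ over the earlier sites gives $\theta_v\ge(v/w)^{1-a}-O_r(1)$. Hence the number of remaining sites is $O(w(\log\log n)^{1/(1-a)})$. By (1), and since $1/(1-a)>1$, this is $o(n/\log n)$. Each of them contributes at most $\log n$. ∎

**Proof of Proposition 4.3.** By [1, Theorem 3.4], under (1) the graph $G_n$ has a nontrivial automorphism with probability $O(n^{-t})$ for every $t>0$. Hence $H(S_n)=H(\Gamma)-\log n!+o(1)$.

Cut the circle into arcs of $Lw$ sites, up to rounding, where $L^{1-a}\sim a^{-2}$. Specifying the arc of every name costs $\log n!-n[\log(Lw)-1]+o(n)$. Then code each pair whose arcs are $i$ apart using the edge probability $q=c_n[(i+1)Lw]^{-a}\le L^{-a}/w$.

A ring edge costs at most $\log w+a\log(2L)$. Any other pair, at distance $zLw$, costs at most $h(p)+2q(p/q-1)^2$ on average. For $a\le1/4$ and an absolute constant $C'$,
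$$(p/q-1)^2\le\begin{cases}C'a^2z^{-2},&z\ge1,\\ C'a^2z^{-1/2}\log^2(3/z),&z<1.\end{cases}$$
These bounds are integrable in $z$. So the total excess over $H(G_n)$ from these pairs is at most an absolute constant times $na^2L^{1-a}\sim n$. Altogether,
$$H(S_n)\le H(G_n)-n\,[(1-a)\log L-C]+o(n),$$
and $(1-a)\log L\to2\log(1/a)$. ∎
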